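# Characterizations of the multivariate inverse Gaussian distribution and reproductive kernels on convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that the Gaussian distribution and Minami's multivariate inverse Gaussian (MIG) distribution are singled out by their exact sampling properties in every dimension $d\ge2$. First, consider a law with finite mean and a positive $C^2$ density on an open convex set. Suppose that, for one sample size $n\ge2$, the sample mean is independent of the Jensen gaps of three $C^4$ functions whose Hessians are positive definite and, at some point, in general position. Then the law is Gaussian or MIG. Second, consider an exponential family with positive continuous densities, $C^2$ statistics and finite variances which is closed under averaging. It is Gaussian or MIG if three members with a common mean have precision matrices in general position, or if it has more than $d(d+1)/2+1$ parameters. Both thresholds are sharp. Third, the steep, strongly reproductive families whose precision matrices at some mean span a graphical model, such as the diagonal or block-diagonal matrices, are determined. They lie in explicit networks of Gaussian, MIG and gamma blocks. Within these classes, a kernel with a full bandwidth matrix exists only on $\mathbb R^d$ and on half-spaces, and one with a diagonal bandwidth matrix only on affine images of $(0,\infty)^r\times\mathbb R^{d-r}$. Families with a single dispersion parameter are not classified.

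## 1. Introduction

### 1.1. Overview of the literature

Exact inference for normal samples rests on two facts: the sample mean is normal, and it is independent of the sample variance. The second fact characterizes the normal law (Geary, 1936; Lukacs, 1942). Tweedie (1957) found the same structure in the inverse Gaussian (IG) law, with $\sum_i1/X_i-n/\bar X_n$ in place of the variance, and Khatri (1962) proved a converse. The gamma law is a third example. On the line, these are the only three laws whose renormalized saddlepoint approximation is exact for all sample sizes (Daniels, 1980; Blæsild and Jensen, 1985); see also Bar-Lev and Reiser (1982).

Barndorff-Nielsen and Blæsild (1983) carried this structure to several dimensions under the name of reproductive exponential families. They later built further examples by successive conditioning (Barndorff-Nielsen and Blæsild, 1988). Jørgensen and Lauritzen (2000) and Jørgensen (2013) looked for non-Gaussian models having a whole dispersion matrix. These works supply constructions, and no multivariate list comparable to that of Daniels seems to have been published.

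The MIG distribution of Minami (2003) has all the desired features at once. It is an exponential family, it is closed under averaging, and its covariance matrix is arbitrary. Its support is a half-space.

### 1.2. Kernel smoothing on half-spaces and beyond

Belzile, Desgagné, Genest and Ouimet (2022) used the MIG density as an asymmetric kernel. Its mean is the estimation point, its scale parameter is a full bandwidth matrix, and dividing that matrix by $n$ amounts to averaging $n$ copies. They proposed extending the approach to convex cones. The Dirichlet and Wishart kernels used on other domains have only a scalar bandwidth; see Bertin et al. (2023) and Belzile et al. (2025).

This raises two questions. Which other distributions have the properties of the MIG kernel, and which domains can carry them?

### 1.3. Contributions and motivations

The first contribution is a multivariate theorem of Geary–Lukacs–Khatri type in which the residual statistics are not prescribed. For a law with finite mean and a positive $C^2$ density, independence of the sample mean from three smooth Jensen gaps in general position forces the law to be Gaussian or MIG. One sample size suffices, and the form of the statistics is part of the conclusion.

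The second contribution concerns smooth exponential families with finite variances that are merely closed under averaging. No relation is assumed between the parameters of a law and those of its average. Three precision matrices in general position at a common mean leave only the Gaussian and MIG laws, however large $d$ is. So does any parameter count above $d(d+1)/2+1$. In this sense the gamma law has no multivariate analog with a free covariance matrix. Both contributions rest on a rigidity theorem for linear spaces of Hessians.

The third contribution describes what happens when the precision matrices split into blocks. Steep, strongly reproductive families with graphical dispersion are shown to lie in explicit networks of Gaussian, MIG and gamma blocks. This determines their possible supports.

### 1.4. Outline

Section 2 states the characterizations and the rigidity theorem. Section 3 gives the classification and its consequences for kernels, and Section 4 concludes. The proofs are in Appendices A–C.

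### 1.5. Notation and basic properties

Throughout, $d\ge2$ and $D\subseteq\mathbb R^d$ is open, convex and nonempty. Determinants are written $|\cdot|$, and $\mathcal A$ is the space of affine functions. The derivatives $\psi''$ and $\psi'''$ are viewed as symmetric multilinear forms. The function $\psi$ *recentered* at $y$ is
$$\psi^{[y]}(x)=\psi(x)-\psi(y)-\nabla\psi(y)^\top(x-y).$$
The *rate function* of a law is the convex conjugate $\kappa^*$ of its cumulant generating function (cgf) $\kappa$. If $\kappa$ is finite near $0$, the law is determined by its rate function near the mean.

**Definition 1.1.** Let $\ell\in\mathcal A$, let $\ell(\xi)>0$, and let $\Omega$ be positive definite. On $\{\ell>0\}$, set
$$k_{\ell,\xi,\Omega}(x)=\frac{\ell(\xi)\,|\Omega|^{-1/2}}{(2\pi)^{d/2}\,\ell(x)^{d/2+1}}\,e^{-I(x)},\qquad I(x)=\frac{(x-\xi)^\top\Omega^{-1}(x-\xi)}{2\ell(x)}.\tag{1.1}$$
This density is Gaussian if $\ell$ is constant, and it is called MIG otherwise.

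Up to translation, $\ell(x)=\beta^\top x$ gives Minami's law. The law (1.1) has mean $\xi$, covariance $\ell(\xi)\Omega$ and rate function $I$, and the mean of $n$ copies has density $k_{\ell,\xi,\Omega/n}$. These known facts are the one-block case of Proposition 3.1, whose proof does not use Section 2.

Let $\mathcal V_\ell$ be the space of quotients by $\ell$ of polynomials of degree at most $2$. If $e$ is a vector of affine functions and $M$ is symmetric, then
$$(e^\top Me/\ell)^{[y]}=\tilde e^\top M\tilde e/\ell,\qquad \tilde e=e-e(y)\,\ell/\ell(y).\tag{1.2}$$
Hence, for every $\psi\in\mathcal V_\ell$,
$$\psi''(y)=\frac{\ell(\xi)}{\ell(y)}K^\top\psi''(\xi)K,\qquad K=\mathrm I_d-\frac{(y-\xi)\nabla\ell^\top}{\ell(y)},\qquad |K|=\frac{\ell(\xi)}{\ell(y)}.\tag{1.3}$$
This reflects the known projective relation between Gaussian and IG families (Letac and Mora, 1990; Hassairi, 1992).

**Definition 1.2.** Symmetric $d\times d$ matrices $Q_1,Q_2,Q_3$ are in *general position* if $\sum_i\theta_iQ_i$ has rank at least $d-1$ for every nonzero $\theta\in\mathbb C^3$.

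Symmetric matrices of rank at most $d-2$ form a variety of codimension $3$. General position is therefore an open condition, and it holds outside a proper algebraic set of triples.

For a graph $G$, let $\mathcal S_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. Diagonal, banded, block-diagonal and full matrices are examples.

## 2. Characterizations

### 2.1. Independence of the sample mean

The *Jensen gap* of $f$ in a sample is $G_f=\sum_{i=1}^nf(X_i)-nf(\bar X_n)$. On the line, the choices $f(x)=x^2$, $1/x$ and $-\ln x$ give the classical residual statistics of the normal, IG and gamma laws.

**Theorem 2.1 (Independence).** *Fix $n\ge2$. Let $X_1,\dots,X_n$ be iid with finite mean and with a density that is positive and $C^2$ on $D$ and zero elsewhere. Let $f_1,f_2,f_3\in C^4(D)$ have positive definite Hessians, in general position at some point. If $\bar X_n$ is independent of $(G_{f_1},G_{f_2},G_{f_3})$, then there is $\ell\in\mathcal A$ such that $D=\{\ell>0\}$, the density is of the form (1.1), and $f_1,f_2,f_3\in\mathcal V_\ell$.*

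*Conversely, under (1.1), $\bar X_n$ is independent of $(G_f)_{f\in\mathcal V_\ell}$.*

### 2.2. Closure under averaging

**Definition 2.1.** An *exponential family* on $D$ is a set of laws
$$P_\psi(dx)=Z(\psi)^{-1}h(x)e^{-\psi(x)}dx,\qquad\psi\in\Theta.$$
Here $h$ is positive and continuous, $V\subset C^2(D)$ is a finite-dimensional space containing the constants, and $\Theta=\Theta+\mathbb R$ is a nonempty open subset of $V$ on which $Z$ is finite. The number of parameters is $q=\dim V-1$. The family is *closed under averaging* if its members have finite variances and, for two iid observations from any member, the law of $(X_1+X_2)/2$ is a member.

Let $U_\xi$ denote the span of the precision matrices of the members with mean $\xi$.

**Theorem 2.2 (Averaging).** *Consider an exponential family closed under averaging, and assume one of the following:*

*(a) three members with a common mean have precision matrices in general position;*

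*(b) for some $\xi$ and in some basis, $U_\xi\supseteq\mathcal S_G$ for a connected graph $G$ on $\{1,\dots,d\}$;*

*(c) $q>d(d+1)/2+1$.*

*Then $D=\{\ell>0\}$ for some $\ell\in\mathcal A$, and every member has a density of the form (1.1).*

*In particular, every family closed under averaging has $q\le d(d+3)/2$, and only Gaussian and MIG families attain this bound.*

**Remark 2.1.** The thresholds are sharp. Any two positive definite matrices are simultaneously diagonalizable. They are therefore precision matrices, at a common mean, in a linear image of a product of gamma families. The same product, with the functions $-\sum_jc_j\ln x_j$, shows that two gaps do not suffice in Theorem 2.1. Finally, the product of the gamma family and the $(d-1)$-variate Gaussian family has exactly $d(d+1)/2+1$ parameters.

### 2.3. The rigidity theorem

Call a finite-dimensional space $V$ of $C^4$ functions on a connected open set *isospectral* if it contains some $\psi_0$ with positive definite Hessian and if, for each $\psi\in V$, the ratio $|\psi''(x)|/|\psi_0''(x)|$ does not depend on $x$. By (1.3), $\mathcal V_\ell$ is isospectral. The next result is a converse.

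**Theorem 2.3 (Rigidity).** *Let $V$ be isospectral near $\xi$, let $V'\subseteq V$ be a subspace, and let $U=\{\psi''(\xi):\psi\in V'\}$. Assume one of the following:*

*(a) $U$ contains three positive definite matrices in general position;*

*(b) all matrices in $U$ vanish outside the leading $m\times m$ block, where $m\ge2$, and $U\supseteq\mathcal S_G$ for a connected graph $G$ on $\{1,\dots,m\}$;*

*(c) $U$ contains a positive definite matrix and has codimension at most $d-2$ among symmetric matrices.*

*Then $V'\subseteq\mathcal V_\ell$ near $\xi$, for some $\ell\in\mathcal A$ with $\ell(\xi)>0$, which is unique up to a factor.*

## 3. Reproductive kernels on convex domains

**Definition 3.1.** An exponential family is *reproductive* if $\mathcal A\subseteq V$ and if, for every $\psi\in\Theta$:

1. for all $n$, one has $n\psi\in\Theta$, and the mean of $n$ observations from $P_\psi$ has law $P_{n\psi}$;
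2. each $\xi\in D$ is the mean of $P_{\psi+e}$ for some $e\in\mathcal A$ with $\psi+e\in\Theta$.

It has *graphical dispersion* if $U_\xi=\mathcal S_G$ for some $\xi$, some basis and some graph $G$.

Condition 1 is the strong reproductivity of Barndorff-Nielsen and Blæsild (1983). Condition 2 is steepness, which provides a kernel at every estimation point.

### 3.1. Network kernels

Split $x\in\mathbb R^d$ into blocks $x_j\in\mathbb R^{d_j}$, $j=1,\dots,m$, and fix $r\in\{0,\dots,m\}$. For $j\le r$, let $t_j$ be the first coordinate of $x_j$, and set $D=\{t_1>0,\dots,t_r>0\}$. Give each block a nonzero *clock*
$$u_j(x)=a_j+\sum_{k\le r}w_{jk}t_k,\qquad a_j,w_{jk}\ge0,\quad w_{jj}=0.$$
The clocks must be *rooted*: from each $j\le r$ there is a chain $j=j_0,\dots,j_p$, with $p\ge0$, such that all $w_{j_ij_{i+1}}>0$ and $a_{j_p}>0$.

Each block $j\le r$ is of MIG or gamma type, and a gamma block has $d_j=1$ and $u_j=1$. The blocks $j>r$ are of Gaussian type.

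For $\xi\in D$ and positive definite matrices $\Omega=(\Omega_1,\dots,\Omega_m)$, put $\mu_j(x)=\xi_j\,u_j(x)/u_j(\xi)$ and
$$k_{\xi,\Omega}(x)=J(x)\prod_{j=1}^mp_j(x),\qquad J=\Big|\big(\delta_{jk}-t_jw_{jk}/u_j\big)_{j,k\le r}\Big|.\tag{3.1}$$
For a gamma block, $p_j$ is the gamma density with mean $\xi_j$ and shape $1/\Omega_j$. For a MIG block, $p_j(x)=k_{t_j,\mu_j(x),\Omega_j}(x_j)$. For a Gaussian block, $p_j(x)$ is the $\mathcal N(\mu_j(x),u_j(x)\Omega_j)$ density at $x_j$.

The matrix $(t_jw_{jk}/u_j)$ is similar to the substochastic matrix $(w_{jk}t_k/u_j)$. Rootedness says exactly that the latter has spectral radius below $1$, so $J>0$. A *network family* is an invertible affine image of (3.1), with the clocks fixed and $(\xi,\Omega)$ varying.

**Proposition 3.1.** *The function (3.1) is a density with mean $\xi$, and the mean of $n$ copies has density $k_{\xi,\Omega/n}$. Every network family is reproductive, and each $U_\xi$ is the space of block-diagonal matrices in a suitable basis.*

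**Remark 3.1.** If the clocks contain no cycle, then $J=1$, and (3.1) arises by successive conditioning as in Barndorff-Nielsen and Blæsild (1988). For scalar IG blocks with cycles, (3.1) is the Brownian case of the first-passage formula of Chaumont and Marolleau (2020), whose determinant goes back to the Lagrange inversion formula of Good (1960). The new point is the converse below.

### 3.2. Classification

**Theorem 3.2 (Classification).** *Every reproductive family with graphical dispersion is contained in a network family.*

**Corollary 3.3 (Supports).**

*(i) The domain $D$ carries an exponential family closed under averaging whose covariance matrices at some mean fill an open set if and only if $D$ is $\mathbb R^d$ or a half-space.*

*(ii) The domain $D$ carries a reproductive family with diagonal dispersion, or more generally graphical dispersion, if and only if it is an affine image of some $(0,\infty)^r\times\mathbb R^{d-r}$.*

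*(iii) Every bivariate reproductive family with at least two dispersion parameters ($q\ge4$) is contained in a network family.*

Parts (i) and (ii) follow at once from Theorems 2.2 and 3.2 and Proposition 3.1. In (iii), $U_\xi$ has dimension $2$ or $3$ and contains a positive definite matrix. It is therefore either full or diagonal in some basis.

Thus the kernel of Belzile et al. (2022) is the only one of its kind on a proper convex domain. Moreover, no bounded domain and no cone with a curved boundary carries a reproductive kernel with a diagonal bandwidth matrix.

## 4. Conclusion and outlook

Under the stated regularity conditions, three dispersion parameters in general position leave only the Gaussian and MIG laws. For reproductive families with graphical dispersion, gamma blocks and feedback between blocks are the only further possibilities. These results concern exact distributional structure, and they do not exclude good smoothers of other kinds on cones.

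The classification is not complete. Families with a single dispersion parameter, which include the Wishart laws, are not covered. Neither are non-graphical dispersion spaces that fail all three conditions of Theorem 2.2.

## Appendix A. Proof of the rigidity theorem

Applying isospectrality to $\psi-s\psi_0$ shows that the eigenvalues of $\psi''(x)$ relative to $\psi_0''(x)$ do not depend on $x$. Neither do the rank and signature of $\psi''(x)$. A null vector therefore extends to a differentiable field of null vectors, and differentiating $\psi''(Y,Y)=0$ gives
$$\psi''(x)Y=0\quad\Longrightarrow\quad\psi'''(x)(X,Y,Y)=0\ \text{ for all }X.\tag{A.1}$$
This also holds for a complex combination $\psi$ whose Hessian at $x$ has rank $d-1$. Indeed, $|\psi''|$ then vanishes identically, and the adjugate of $\psi''(x)$ is a nonzero multiple of $YY^\top$, so Jacobi's formula applies.

Fix $x$ near $\xi$, and let $U$ now denote $\{\psi''(x):\psi\in V'\}$. A function of $V$ with zero Hessian at $x$ is affine. Hence $T_Q=\psi'''(x)$ is a well-defined linear function of $Q=\psi''(x)$. The main step is to find a linear form $\alpha$ such that
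$$T_Q(Y,Y,Y)=3\,\alpha(Y)\,Q(Y,Y)\qquad\text{for all }Q\in U,\ Y\in\mathbb R^d.\tag{A.2}$$

### A.1. Proof of (A.2) in case (a)

By openness, $U$ contains positive definite $Q_1,Q_2,Q_3$ in general position. Put $Q_\theta=\sum_i\theta_iQ_i$ and $T_\theta=\sum_i\theta_iT_{Q_i}$. Let $C=\{|Q_\theta|=0\}\subset\mathbb P^2(\mathbb C)$. On the line spanned by $Q_1$ and $Q_2$, the multiplicity of a root equals the corank, which is $1$. Hence $C$ is reduced.

Let $E=\mathbb C^d$, and let $\mathcal L$ be the cokernel of $Q:E\otimes\mathcal O(-1)\to E^*\otimes\mathcal O$. This is the classical sheaf of a determinantal curve; see Beauville (2000). In suitable local frames, $Q=\operatorname{diag}(\delta_1,\dots,\delta_d)$, where $\delta_1=\dots=\delta_{d-1}=1$ and $\delta_d$ is an equation of $C$. So $\mathcal L$ is a line bundle on $C$ with fibers $(\ker Q_\theta)^*$. The sequence
$$0\to\Lambda^2E\otimes\mathcal O(-2)\to E\otimes E^*\otimes\mathcal O(-1)\to S^2E^*\otimes\mathcal O\to\mathcal L^{2}\to0,$$
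with maps $a\wedge b\mapsto a\otimes Qb-b\otimes Qa$ and $a\otimes\omega\mapsto Qa\cdot\omega$, is exact. Indeed, in those frames it splits into the multiplications by the $\delta_i$ and the Koszul complexes of the pairs $(\delta_i,\delta_j)$, $i<j$, and each such pair contains a unit.

Since $H^1(\mathbb P^2,\mathcal O(k))=0$ for all $k$, the kernel of the last map has no nonzero section. For the same reason, the sections of its twist by $\mathcal O(1)$ come from $E\otimes E^*$, and $E^*\to H^0(\mathcal L)$ is onto. As $C$ is reduced, this means:

- **(F1)** A quadratic form that vanishes on $\ker Q_\theta$ for all $\theta\in C$ is zero.
- **(F2)** A quadratic form that depends linearly on $\theta$ and vanishes on $\ker Q_\theta$ for all $\theta\in C$ equals $Q_\theta(AY,Y)$ for a fixed matrix $A$.
- **(F3)** Every section of $\mathcal L$ is the restriction of a linear form.

By (A.1) and (F2), there are matrices $A_X$, linear in $X$, such that
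$$T_\theta(X,Y,Z)=Q_\theta(A_XY,Z)+Q_\theta(Y,A_XZ).$$
Take $X=Y\in\ker Q_\theta$. The left side vanishes by (A.1), so $A_YY\in\ker Q_\theta$. Thus $A_YY=\rho(Y)Y$ on these kernels, where $\rho$ is a section of $\mathcal L$.

By (F3), $\rho$ is a linear form. By (F1), applied to each coordinate, $A_YY=\rho(Y)Y$ for all $Y\in E$. Hence $T_\theta(Y,Y,Y)=2\rho(Y)Q_\theta(Y,Y)$, which is (A.2) on the span of the $Q_i$. The form $\alpha$ is real and is determined by $Q_1$ alone. For any $Q\in U$, the same argument applies to $(Q_1,Q_2,Q_3+\varepsilon Q)$ with small $\varepsilon$. This proves (A.2).

### A.2. Proof of (A.2) in cases (b) and (c)

Let $U_Y=\{Q\in U:QY=0\}$. In both cases, $U$ contains a positive semidefinite $Q_0$ of rank at least $2$ whose kernel $N$ is annihilated by $U$, and
$$\bigcap_{Q\in U_Y}\ker Q=\mathbb RY+N\quad\text{for all }Y\text{ in a nonempty open set}.\tag{A.3}$$

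In case (c), $N=0$. The space $U_Y$ has codimension at most $d-2$ among the symmetric matrices that annihilate $Y$, whereas a second common null vector would impose $d-1$ conditions.

In case (b), take $\psi_1\in V'$ whose Hessian at $\xi$ is the identity on the leading block, and let $Q_0=\psi_1''(x)$. For $\psi\in V'$ and large $c$, the Hessians of $c\psi_1\pm\psi$ are semidefinite at $\xi$, hence at $x$. So $U$ annihilates $N$.

Now let $Y_0$ be the indicator vector of $\{1,\dots,m\}$. Since $\mathcal S_G$ contains the diagonal matrices, the map $\psi\mapsto\psi''(x)Y$ has rank exactly $m$ for $(x,Y)$ near $(\xi,Y_0)$. Its kernel therefore varies continuously. At $(\xi,Y_0)$, the kernel contains a function whose Hessian is the Laplacian of $G$, of rank $m-1$. Rank is lower semicontinuous, so (A.3) follows.

Shrink the open set in (A.3) so that it avoids $N$ and $Q\mapsto QY$ has constant rank. By (A.1), the functional $Q\mapsto T_Q(Y,Y,Y)$ vanishes on $U_Y$. It therefore equals $Q(Y,b(Y))$ for some smooth $b$. Differentiation gives
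$$3T_Q(X,Y,Y)=Q(X,b(Y))+Q(Y,b'(Y)X).$$
For $Q\in U_Y$, this reads $Qb(Y)=0$. By (A.3), $b(Y)\in\mathbb RY+N$. One obtains the polynomial identity
$$T_Q(Y,Y,Y)\,Q_0(Y,Y)=T_{Q_0}(Y,Y,Y)\,Q(Y,Y).$$
The form $Q_0$ is irreducible over $\mathbb R$, and by (A.3) the space $U$ contains a form not proportional to it. Hence $Q_0$ divides the cubic $T_{Q_0}$, which proves (A.2).

### A.3. Integration

The form $\alpha$ is unique and is $C^1$ in $x$. Polarizing (A.2) gives
$$\psi'''(X,Y,Y)=\alpha(X)\psi''(Y,Y)+2\alpha(Y)\psi''(X,Y).$$
Differentiate this identity along $Y$, differentiate (A.2) along $X$, and equate the results. With $R(X,Y)=\partial_X\alpha(Y)-\alpha(X)\alpha(Y)$, one finds, for all $Q\in U$,
$$\{3R(X,Y)-R(Y,X)\}\,Q(Y,Y)=2R(Y,Y)\,Q(X,Y).$$
If $R(Y,Y)\ne0$ on an open set, all nonzero forms of $U$ have the same logarithmic derivative there. This contradicts $\dim U\ge2$. So $R$ is skew, and the identity then gives $R=0$.

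It follows that $\alpha$ is closed, say $\alpha=-d\ln\ell$, and that $\ell''=-\ell R=0$. Finally, (A.2) is equivalent to $(\ell\psi)'''=0$. This proves Theorem 2.3. ∎

## Appendix B. Proofs of the characterizations

### B.1. Proof of Theorem 2.1

Write the sample as $x_i=x+v_i$ with $\sum_iv_i=0$, and factor Lebesgue measure as $dx\,\sigma(dv)$.

Let $h=\ell^{-d/2-1}$ on $\{\ell>0\}$ and $h=0$ elsewhere. If $\psi\in\mathcal V_\ell$ has positive definite Hessian, then $\psi^{[\xi]}$ is an exponent of the form (1.1), and it has the same gap as $\psi$. The averaging property of (1.1) thus gives
$$\int e^{-G_\psi}\prod_ih(x+v_i)\,\sigma(dv)=C(\psi)\,h(x)\quad\text{for almost every }x.\tag{B.1}$$
Under (1.1), one gets $\mathsf E(e^{-G_\psi}\mid\bar X_n)=C(I+\psi)/C(I)$ for all small $\psi\in\mathcal V_\ell$. This proves the converse.

For the direct part, let $p$ and $p_n$ be the densities of $X_1$ and $\bar X_n$. Below, $T$ is an integer and $f=\sum_i\theta_if_i$ with positive rational $\theta_i$. A single null set of points $x$ can therefore be discarded, and one may assume $0<p_n(x)<\infty$.

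*Step 1: the statistics.* Independence gives
$$\int e^{-TG_f}\prod_ip(x+v_i)\,\sigma(dv)=c(Tf)\,p_n(x).\tag{B.2}$$
The gap $G_f$ is convex in $v$ and has a nondegenerate zero at $v=0$. By Laplace's method, the left side is asymptotic to a constant multiple of $T^{-d(n-1)/2}p(x)^n|f''(x)|^{-(n-1)/2}$. Comparing $f$ with $f_1$ shows that $|f''(x)|/|f_1''(x)|$ does not depend on $x$. This ratio is continuous in $x$ and polynomial in $\theta$, so the span of the $f_i$ is isospectral on $D$.

Let $B$ be a component of the open set where the three Hessians are in general position. By Theorem 2.3 and its uniqueness statement, $f_i\in\mathcal V_\ell$ on $B$ for a single $\ell$, positive on $B$. By (1.3), $|f_1''|$ is proportional to $\ell^{-d-2}$, so $\ell$ is also positive on $D\cap\partial B$. Then (1.3) shows that general position holds there as well. Hence $B=D$.

*Step 2: the density.* Write $p=he^{-\chi}$, with $\chi=\infty$ outside $D$. Let $\nu_{x,T}$ be the probability measure obtained by normalizing the integrand of (B.1) for $\psi=Tf$. Dividing (B.2) by (B.1) shows that $\int e^{-G_\chi}d\nu_{x,T}$ is a function of $Tf$ times a function of $x$.

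Under $\nu_{x,T}$, the vector $\sqrt T\,v$ converges with its moments, on any small neighborhood of $v=0$, to a Gaussian vector satisfying $\mathsf E\sum_iv_iv_i^\top=(n-1)f''(x)^{-1}$. The contributions from outside that neighborhood are exponentially small. Therefore
$$\int e^{-G_\chi}d\nu_{x,T}=1-\frac{n-1}{2T}\operatorname{tr}\{f''(x)^{-1}\chi''(x)\}+o(1/T).$$
The leading term shows that the integral does not depend on $x$. The next term shows that the trace does not either.

Choose $\psi\in\mathcal V_\ell$ with $\psi''=\chi''$ at one point. By (1.3), $\operatorname{tr}(f''^{-1}\psi'')$ is also constant. Thus
$$\operatorname{tr}\{\operatorname{adj}(f'')\,(\chi-\psi)''\}=0\quad\text{on }D.$$
This identity is polynomial in $\theta$, so it holds for complex $\theta$. For $\theta\in C$, it says that $(\chi-\psi)''$ vanishes on $\ker Q_\theta$. By (F1), $\chi''=\psi''$. So $\chi$ agrees on $D$ with some $\tilde\chi\in\mathcal V_\ell$.

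*Step 3: the support.* Suppose that $\ell(\xi)>0$ for some $\xi\in\partial D$. For large $T$, let $Y_1,\dots,Y_n$ be iid from the density (1.1) with exponent $(Tf_1+\tilde\chi)^{[\xi]}$. By (B.1),
$$\mathsf P(\text{all }Y_i\in D\mid\bar Y_n=x)=\frac{C(Tf_1)}{C(Tf_1+\tilde\chi)}\int e^{-G_\chi}d\nu_{x,T}.$$
By Step 2, applied to $f=f_1$, this probability has the same value $\pi_T$ for almost all $x\in D$. Laplace's method gives $\pi_T\to1$. Hence
$$\mathsf P(Y_1\in D)^n=\pi_T\,\mathsf P(\bar Y_n\in D).$$
The densities of $\sqrt T(Y_1-\xi)$ and $\sqrt{nT}(\bar Y_n-\xi)$ converge to the same centered Gaussian density. Let $\omega\in(0,1/2]$ be the mass that it gives to the tangent cone of $D$ at $\xi$. In the limit $\omega^n=\omega$, a contradiction. So $D=\{\ell>0\}$.

*Step 4: conclusion.* If $\ell$ is constant, then $p$ is Gaussian. Otherwise, use affine coordinates $(t,z)$ with $t=\ell$. Integrability in $z$ allows one to write
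$$\chi=(z-z_0-tz_1)^\top M(z-z_0-tz_1)/t+a/t+bt+\text{constant},$$
with $M$ positive definite. The marginal density of $t$ is proportional to $t^{-3/2}e^{-a/t-bt}$. Integrability and the finite mean force $a,b>0$. Thus $\chi$ has a nondegenerate minimum in $D$, and $p$ is of the form (1.1). ∎

### B.2. Proof of Theorem 2.2

The following form of Cramér's theorem needs no moment assumption (Dembo and Zeitouni, 1998, Theorem 6.1.3). If $I$ is the rate function of a law on $\mathbb R^d$ and $B$ is open and convex, then $n^{-1}\ln\mathsf P(\bar X_n\in B)\to-\inf_BI$.

**Lemma B.1.** *Let $P$ be a member of a family closed under averaging, with mean $\xi$ and rate function $I$. For $n=2^k$, write the density of $\bar X_n$ as $he^{-\psi_n}$ with $\psi_n\in V$. Then:*

*(i) $I\in V$ and $\psi_n/n\to I$;*

*(ii) the cgf of $P$ is finite near $0$, and $I''(\xi)$ is its precision matrix;*

*(iii) on some ball $B$ around $\xi$, the space $V$ is isospectral and consists of analytic functions, and restriction to $B$ is injective on $V$;*

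*(iv) on $B$, one has pointwise*
$$nI-\psi_n-\tfrac d2\ln\tfrac n{2\pi}\longrightarrow\tfrac12\ln|I''|-\ln h.\tag{B.3}$$

*Proof.* The function $I$ is finite and convex on $D$, hence continuous there. Suppose that $\|\psi_n\|/n\to\infty$ along a subsequence. A nonzero limit of $\psi_n/\|\psi_n\|$ then gives a ball on which $\psi_n/n\to\pm\infty$ uniformly, contrary to Cramér's theorem. So $\psi_n/n$ is bounded. Each of its limit points has the same infimum as $I$ on every small ball, and therefore equals $I$. This proves (i).

Consider an exponential tilt of $P$ with parameter $\eta$, mean $x$ and finite covariance $\Sigma$. Then $I(x)=\eta^\top x-\kappa(\eta)$. By (i), under this tilt $\sqrt n(\bar X_n-x)$ has density
$$\exp\{a_n+b_n^\top z-\tfrac12z^\top I''(x)z+o(1)\},\qquad a_n=nI(x)-\psi_n(x)+\ln h(x)-\tfrac d2\ln n,$$
locally uniformly in $z$, for some vectors $b_n$. These laws converge weakly to $\mathcal N(0,\Sigma)$. Hence the measures $e^{a_n+b_n^\top z}dz$ converge vaguely to a measure with positive density. Comparing the masses of translated balls shows that $b_n$ and $a_n$ converge. Identifying the limit gives $I''(x)=\Sigma^{-1}$ and (B.3) at $x$.

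For $\eta=0$, the convex function $I$ thus has a nondegenerate minimum at $\xi$. It grows at least linearly, so $\kappa=I^*$ is finite near $0$. This proves (ii).

Write $P=P_{\psi_*}$. By convexity, $\int he^{-\psi+\eta^\top x}dx$ is finite, hence analytic, for $(\psi,\eta)$ near $(\psi_*,0)$. The implicit function theorem gives a ball $B$ around $\xi$ with the following property. For $\psi$ near $\psi_*$, every $x\in B$ is the mean of a small tilt of $P_\psi$, and the rate function $I_\psi(x)$ is analytic in $(\psi,x)$. In particular, (iv) holds for all these members.

Modulo constants, the map $\psi\mapsto I_\psi|_B\in V|_B$ is continuous and injective near $\psi_*$. By invariance of domain, restriction to $B$ is injective on $V$, and the functions $I_\psi+c$ fill an open set $O\subseteq V$. Hence all functions of $V$ are analytic on $B$.

Consider the polynomials $\Delta_x(\psi)=|\psi''(x)|$. By (B.3), for $\psi\in O$, the function $x\mapsto\ln\Delta_x(\psi)$ lies in the finite-dimensional space $V|_B+\mathbb R\ln h$. So there are points $x_1,\dots,x_N$ such that every $\ln\Delta_x$ is, on $O$, a linear combination of the $\ln\Delta_{x_i}$.

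Differentiating in $\psi$ gives an identity of rational functions. Comparing poles shows that every irreducible factor of $\Delta_x$ divides $\prod_i\Delta_{x_i}$. Thus $\Delta_x/\Delta_x(I)$ ranges over finitely many polynomials. Being continuous in $x$, it is constant. This proves (iii). ∎

Now take $\xi$ as in (a) or (b), or take any mean in case (c). By Lemma B.1, the space $\{\psi''(\xi):\psi\in V\}$ contains $U_\xi$. Its dimension is at least $q-d$, because a function of $V$ with zero Hessian at $\xi$ is affine on $B$. In each case Theorem 2.3 applies, so $V\subseteq\mathcal V_\ell$ near $\xi$.

Consider a member whose mean is close to $\xi$. Near its mean, its rate function lies in $\mathcal V_\ell$ and has a nondegenerate zero. It is therefore the rate function of a law (1.1), and the member is that law. In particular $D=\{\ell>0\}$.

The log-ratios of the densities of these members span $V$ modulo constants. Hence $V\subseteq\mathcal V_\ell$ on all of $D$, and the same argument applies to every member. The bound on $q$ follows from $\dim\mathcal V_\ell=d(d+3)/2+1$. ∎

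## Appendix C. Proofs for reproductive kernels

### C.1. Proof of Proposition 3.1

*Step 1: total mass.* Integrate out all coordinates other than the $t_j$. Each MIG factor becomes an IG density with mean proportional to $u_j$ and scale $\omega_j=(\Omega_j)_{11}$. Fix the gamma coordinates and absorb them into the constants $a_j$, which preserves rootedness.

Rescale the remaining clocks so that $u_j(\xi)=t_j(\xi)$. Then $u=a+Wt$, where $W$ has spectral radius below $1$. One must show that $F(a)=\int p\,dt$ equals $1$ for every rooted $a=a^0$, where
$$p=|\operatorname{diag}(u_j/t_j)-W|\,g,\qquad g=e^{-\psi}\prod_j(2\pi\omega_jt_j)^{-1/2},\qquad\psi=\sum_j\frac{(u_j-t_j)^2}{2\omega_jt_j}.$$

Let $a\ge a^0$ and $M=1+\|a\|+\psi$. One has $t=(\mathrm I-W)^{-1}(a+t-u)$ and $\|t-u\|^2\le C\psi\|t\|$, so $\|t\|\le CM$. It follows that $u_j^2/t_j\le CM$. Following the chains gives $1/t_j\le CM^N$ for some $N$.

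Hence $p$ and each of its derivatives in $a$ are bounded by $C(1+\|a\|)^{N'}e^{-\psi/2}$, and they vanish as any $t_k$ tends to $0$ or $\infty$. In particular, $F$ is smooth and its derivatives grow at most polynomially.

With $\partial_j=\partial/\partial a_j$, one has $(1-\omega_j\partial_j)g=(u_j/t_j)g$. The determinant is affine in each diagonal entry, so $p$ is obtained from $g$ by a differential operator in $a$ with constant coefficients. The heat equation gives
$$\frac{\partial g}{\partial t_k}=L_kg,\qquad L_k=\frac{\omega_k}2\partial_k^2-\partial_k+\sum_jw_{jk}\partial_j.$$
The same equation then holds for $p$, and integration over $t$ gives $L_kF=0$. By polynomial growth,
$$\partial_kF(a)=\int_0^\infty\frac2{\omega_k}e^{-2s/\omega_k}\sum_jw_{jk}\,\partial_jF(a+s\,\mathbf e_k)\,ds.$$
The numbers $N_k=\sup_{a\ge a^0}e^{-\varepsilon\sum_ja_j}|\partial_kF(a)|$ thus satisfy $N_k\le(1-\varepsilon\omega_k/2)^{-1}\sum_jw_{jk}N_j$. For small $\varepsilon$, the bound on the spectral radius forces $N_k=0$. So $F(a^0)=F(na^0)$ for all $n$.

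Substitute $t=ns$ and apply Laplace's method at $s=(\mathrm I-W)^{-1}a^0$. There $u=s$ and
$$\psi''=(\mathrm I-W)^\top\operatorname{diag}(\omega_js_j)^{-1}(\mathrm I-W).$$
It follows that $F(na^0)\to1$.

*Step 2: reproductivity.* Put $\ell_j=t_j$ for $j\le r$ and $\ell_j=u_j$ for $j>r$. Then $k_{\xi,\Omega}=c(\xi,\Omega)\,h\,e^{-I}$, where $h$ does not depend on the parameters and
$$I=\sum_{j\text{ not gamma}}\frac{(x_j-\mu_j)^\top\Omega_j^{-1}(x_j-\mu_j)}{2\ell_j}+\sum_{j\text{ gamma}}\frac{(-\ln t_j)^{[\xi]}}{\Omega_j}.\tag{C.1}$$
A MIG block contributes to $c$ a constant multiple of $m_j|\Omega_j|^{-1/2}$, where $m_j=t_j(\xi)/u_j(\xi)$. The other blocks contribute functions of $\Omega_j$ alone.

By (1.2), $I^{[y]}$ is again of the form (C.1), with parameters $(y,\Omega')$, and each numerator is unchanged modulo $\ell_j$. So $\Omega_j'=\Omega_j$ for Gaussian and gamma blocks. For a MIG block, write $x_j=(t_j,z_j)$. Modulo $t_j$, the vector $x_j-\mu_j$ is the image of $(u_j,z_j)$ under a matrix of determinant $-m_j$. Thus $m_j^2/|\Omega_j|$ is unchanged, and $c(y,\Omega')=c(\xi,\Omega)$.

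By Step 1, the cgf of (3.1) therefore equals $I^*$ on $\nabla I(D)$. This identifies the mean, the rate function and the law of the sample mean. It also shows that the tilt by $\nabla I(y)$ has mean $y$.

Up to constants, the functions (C.1) are the elements of their span that have a nondegenerate minimum in $D$, so they form an open set. Finally, the Jacobian of $x\mapsto x-\mu(x)$ is $J(\xi)\ne0$. In these coordinates, $I''(\xi)$ ranges over all positive definite block-diagonal matrices. ∎

### C.2. Proof of Theorem 3.2

The proof uses the theorem of Daniels (1980) and Blæsild and Jensen (1985) in the following form. Let a law on an open interval have a cgf finite near $0$ and a smooth rate function $g$ with $g''>0$. If, for every $n$, the mean of $n$ observations has density proportional to $\sqrt{g''}e^{-ng}$, then the law is an affine image of a normal, IG or gamma law.

*Step 1: decomposition into blocks.* In Lemma B.1, $\psi_n-n\psi$ is now constant. So for $\psi\in\Theta$ and $y\in D$, the function $\psi^{[y]}$ belongs to $\Theta$ and is the rate function of the corresponding law, whose mean is $y$.

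It follows that $V$ is analytic and isospectral on $D$, and that $U_y=\{\psi''(y):\psi\in V\}$. Fix $\psi_0\in\Theta$. By (B.3), one may normalize $h$ so that $h^2=|\psi_0''|$. Since $\nabla_y\psi^{[y]}(x)=-\psi''(y)(x-y)$ has expectation zero,
$$Z(\psi^{[y]})\ \text{does not depend on }y.\tag{C.2}$$

Let $\xi$ be the point at which $U_\xi=\mathcal S_G$, and let the components of $G$ have sizes $d_j$. Let $V_j$ consist of the functions whose Hessian at $\xi$ is supported on the $j$th component. Write $\psi_0=\sum_j\psi_j$ with $\psi_j\in V_j$. By isospectrality, $\psi_j''$ is semidefinite of rank $d_j$ everywhere. The ranges of these Hessians are therefore linearly independent at every point.

The claim is that each block is of one of two kinds, for some $\ell_j\in\mathcal A$ that is positive on $D$.

- *Quadratic:* each function of $V_j$ equals $e_j^\top Me_j/\ell_j$ modulo $\mathcal A$. Here $e_j$ is a fixed vector of $d_j$ affine functions which, together with $\ell_j$, form a basis of a space $E_j$.
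- *Logarithmic:* $d_j=1$ and $V_j=\mathcal A+\mathbb R\ln\ell_j$. In this case, put $E_j=\operatorname{span}(1,\ell_j)$.

If $d_j\ge2$, Theorem 2.3(b) gives the quadratic form near $\xi$, with $e_j$ the $j$th block of $x-\xi$. The identity $\ell_j\psi^{[\xi]}=e_j^\top Me_j$ extends to $D$ by analyticity. For $\psi=\psi_j$, the matrix $M$ is definite. A zero of $\ell_j$ in $D$ would then make the entries of $e_j$ multiples of $\ell_j$, so $\ell_j>0$ on $D$. Steps 2 and 3 treat the case $d_j=1$.

*Step 2: restriction to chords.* Let $d_j=1$, $H=\psi_j$ and $\phi=\psi_0-H$. Fix $y\in D$. The set $L=\{\phi^{[y]}=0\}$ is convex. It is also a fiber of $\nabla\phi$, which has constant rank $d-1$. Hence $L$ is the intersection of $D$ with a line. Let $g$ be the restriction of $H^{[y]}$ to $L$.

For $n,T\ge1$, the function $\psi=nH+T\phi$ satisfies $\psi^{[y]}\ge\psi_0^{[y]}$ for every $y$. So $\psi^{[y]}$ is interior to the convex set $\{Z<\infty\}$, and (C.2) extends to $\psi$ by analyticity. Consequently, the law $P_{n,T}$ with density proportional to $he^{-\psi^{[y]}}$ has cgf $(\psi^{[y]})^*$ on a fixed neighborhood of $0$.

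As $T\to\infty$, this cgf decreases to $(ng)^*$. So $P_{n,T}$ converges weakly to a law $Q_n$ on the closure of $L$, and $Q_n$ is the law of the mean of $n$ copies of $Q_1$.

Use volume-preserving affine coordinates $(\tau,z)$ in which $L\subseteq\{z=0\}$. On $L$, one has $h^2=g''\,|\phi_{zz}|$. Laplace's method in $z$ shows that $Q_n$ has density $c_n\sqrt{g''}e^{-ng}$ on $L$, where
$$c_n=\lim_{T\to\infty}(2\pi/T)^{(d-1)/2}/Z(\psi^{[y]}).$$
By (C.2), $c_n$ does not depend on $y$. The law of large numbers gives $c_n\sim\sqrt{n/2\pi}$, so $g$ is the rate function of $Q_1$ on $L$.

Suppose that $Q_1$ has an atom of mass $\varpi$ at an endpoint, placed at $\tau=0$. Then $g(0+)=-\ln\varpi$. The density of $Q_{2n}$ at $\tau$ is at least $4\varpi^n$ times that of $Q_n$ at $2\tau$. For large $n$, this gives
$$\liminf_{\tau\downarrow0}\sqrt{g''(\tau)/g''(2\tau)}\ge4c_n/c_{2n}>2,$$
which contradicts the integrability of $\sqrt{g''}$ at $0$.

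Daniels's theorem therefore applies. With $\tau=0$ now placed at $y$,
$$g(\tau)=\frac{c\,\tau^2}{1+b\tau}\qquad\text{or}\qquad g(\tau)=\nu\{b\tau-\ln(1+b\tau)\}.\tag{C.3}$$
In the first case, $c_1=(2\pi)^{-1/2}$. In the second, $c_1=\nu^{\nu-1/2}e^{-\nu}/\Gamma(\nu)$, which increases strictly to $(2\pi)^{-1/2}$ by Binet's formula. So the same case, with the same $\nu$, occurs for every $y$.

*Step 3: from chords to the whole domain.* The map that sends $y$ to the tangent affine function $H-H^{[y]}$ has rank one. On a small open set $B$, it thus equals $\gamma(s(y))$, where $s$ is an analytic submersion onto an interval and $\gamma$ is an analytic curve in $\mathcal A$.

Put $f_x(s)=\gamma(s)(x)$, which is affine in $x$. Let $\mathcal F$ be the finite-dimensional space spanned by $1$ and the $f_x$. For $y\in B$,
$$f_y(s(y))=H(y),\qquad f_y'(s(y))=0.\tag{C.4}$$
On the chord through $y$, the variable $\tau$ is locally an analytic function of $s$. Evaluating the tangent functions along this chord gives $f_y=H(y)+g-\tau g'$ and $g'\in\mathcal F$, where $g'=dg/d\tau$.

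In the first case of (C.3), put $w=\tau/(1+b\tau)$. Then
$$f_y=H(y)-cw^2,\qquad g'=c(2w-bw^2),$$
so $w$ and $w^2$ belong to $\mathcal F$. Let $k=\dim\mathcal F\ge3$. The functions $af_y+a'$, with $a>0$ and $y\in B$, fill an open subset of $\mathcal F$. Each of them is a constant minus the square of an element of the algebraic cone
$$\mathcal Z=\{w\in\mathcal F_{\mathbb C}:w^2\in\mathcal F_{\mathbb C}\}.$$
Hence $\dim\mathcal Z\ge k-1$, and $\mathcal Z$ meets every two-dimensional subspace nontrivially.

At a point where the Wronskian of $\mathcal F$ is nonzero, the possible orders of vanishing are $0,\dots,k-1$. The functions of order at least $k-2$ form a two-dimensional subspace. Squaring a nonzero element of $\mathcal Z$ in it gives $2(k-2)\le k-1$. So $k=3$.

Thus $\gamma=e_0+2we-w^2\ell$ with $e_0,e,\ell\in\mathcal A$, where $w$ comes from a fixed $y$, $\ell(y)=c>0$ and $e(y)=0$. By (C.4), $\ell\,(H-e_0)=e^2$ near $y$. As in Step 1, this extends to $D$ and the block is quadratic.

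In the second case of (C.3), put $\rho_y=1/(1+b\tau)$. Then
$$f_y=H(y)+\nu(1-\rho_y+\ln\rho_y),\qquad g'=\nu b(1-\rho_y).$$
So $\rho_y\in\mathcal F$, and its logarithmic derivative lies in the space $\mathcal F'$ of derivatives of elements of $\mathcal F$.

Consider the set of $u\in\mathcal F'_{\mathbb C}$ for which $\rho'=u\rho$ has a nonzero solution in $\mathcal F_{\mathbb C}$. It is algebraic. It is also bounded, because analytic functions have no zero divisors, so that $\|u\rho\|\ge c\|u\|\|\rho\|$ by compactness. A bounded complex algebraic set is finite.

Hence $\rho_y$ is proportional to one fixed positive $\rho$ for a set of points $y$ contained in no hyperplane. For those points, $f_y-\nu\ln\rho\in\operatorname{span}(1,\rho)$. This condition is affine in $y$, so it holds for all $y$. Thus $\gamma=e_0-\rho\ell+\nu\ln\rho$. By (C.4), $\ell=\exp\{(e_1-H)/\nu\}$ on an open set, for some $e_1\in\mathcal A$. This identity extends to $D$, and the block is logarithmic.

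*Step 4: the domain and the clocks.* Let $E_{j,y}$ consist of the functions of $E_j$ that vanish at $y$. By (1.2), their gradients form the range of $\psi_j''(y)$. Therefore
$$\text{the gradients of the spaces }E_{j,y}\text{ form a direct sum equal to }\mathbb R^d,\quad y\in D.\tag{C.5}$$
Merge the quadratic blocks whose $\ell_j$ are proportional. This preserves (C.5) and the quadratic form of the blocks.

The rate function of a law with a density on $D$ is lower semicontinuous and infinite on $\partial D$. So $\psi_0\to\infty$ at every boundary point. It follows that $D=\{\ell_j>0\text{ for all }j\}$, a polyhedron with, say, $r$ facets.

To each facet, assign a block $j$ whose $\ell_j$ vanishes on it, together with a function $u_j\in E_j$ that is positive on its relative interior. If a logarithmic block is available, take it with $u_j=1$. Otherwise exactly one quadratic block vanishes on the facet. Its vector $e_j$ has no zero in the relative interior, since $\psi_0$ would stay bounded along a segment ending at such a zero. The image of that relative interior under $e_j$ is a relatively open convex set that avoids $0$, and separation provides $u_j$.

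Number the assigned blocks $1,\dots,r$. Let $S$ be the span of $\nabla\ell_1,\dots,\nabla\ell_r$. An affine function that is bounded below on $D$, or on a facet, has its gradient in $S$. By (C.5), the $r$ nonzero functions
$$u_j(y)\,\ell_j-\ell_j(y)\,u_j\in E_{j,y},\qquad j\le r,\tag{C.6}$$
have independent gradients, and these lie in $S$. Hence $\dim S=r$, and the functions $t_j=\ell_j$ are independent coordinates. No logarithmic block is left unassigned, since it would give one more independent gradient in $S$.

After subtracting a multiple of $t_j$, one has $u_j=a_j+\sum_{k\ne j}w_{jk}t_k$. Positivity on the facet makes all coefficients nonnegative. The independence of (C.6) says that $J\ne0$, so the clocks are rooted. For $j>r$, put $u_j=\ell_j$, whose coefficients are nonnegative as well.

Complete $\{u_j,t_j\}$ for $j\le r$, and $\{u_j\}$ for $j>r$, to a basis $\{u_j,x_j\}$ of $E_j$. By (C.5), $(x_1,\dots,x_m)$ is a system of affine coordinates. For any mean $\xi\in D$, the entries of $x_j-\mu_j$ form a basis of $E_{j,\xi}$. By (1.2), the rate function of every member is therefore of the form (C.1). By the proof of Proposition 3.1, that member has density (3.1). ∎
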